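# Sampling Random Streams of Diracs in Noise: All or Nothing at the Rate of Innovation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately an infinite Poisson stream of Diracs in $d$ dimensions can be estimated from uniform samples in white Gaussian noise of standard deviation $\sigma$. The amplitudes are real and independent, with a common bounded density and finite variance. The kernel is any real function with an exponentially decaying Fourier transform whose samples tell single Diracs apart. For $d\ge2$ it must also meet a nondegeneracy condition, which holds for Gaussian and alias-free bandlimited kernels. Let $B$ be the fraction of the digital band occupied by the aliased spectrum of the kernel. If the stream has fewer than $B$ parameters per sample then, for every $\alpha<1$, all but a vanishing fraction of the Diracs are recovered with error at most $\sigma^\alpha$ as $\sigma\to0$. If it has more then, for every $\alpha>0$, any guessed region of volume $\sigma^\alpha$ in a given cell contains a Dirac with vanishing probability. The estimator is Bayesian, and no efficient algorithm is claimed. In one dimension, with fewer than one Dirac per two samples, we also show that piecewise analytic kernels of finite support always have an error floor, and that B-Splines make it decay with the support at the optimal exponential rate.**

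***Index Terms*—Finite rate of innovation, arbitrary sampling kernels, Poisson process, noise sensitivity.**

## I. Introduction

A STREAM of Diracs is described by a few numbers per spike, and the theory of signals with *Finite Rate of Innovation* (FRI) [1] seeks to recover it from about as many samples. Exact algorithms exist for sinc and Gaussian kernels [1] and for Strang-Fix kernels [2]. Other kernels are handled approximately [3]. Béjar Haro and Vetterli [4] treated this last case by modeling the locations and amplitudes as random and applying a Wiener filter to the samples. Their experiments show two behaviors at high signal to noise ratio: the error either falls with the noise or settles on a floor. They trace the floor to aliasing, and lower it by sampling faster.

This raises a question about the samples themselves. Given a kernel and a random stream that goes on indefinitely, at which sampling rates does the error of the best estimator follow the noise?

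We answer it for Poisson streams with continuously distributed amplitudes, and for analytic kernels that are admissible in the sense of Definition 1. With $\rho$ Diracs per sample in $d$ dimensions, the rate of innovation is $(d+1)\rho$. The kernel enters only through the fraction $B$ of the digital band that its aliased spectrum occupies. The exponent relating error to noise is one when $(d+1)\rho<B$ and zero when $(d+1)\rho>B$. For example, with a Gaussian blur of any width in the plane, the transition is at three pixels per source.

Earlier schemes for infinite streams bound the number of Diracs in every window [2], [5], [6]. Guarantees for least squares assume a uniform stability inequality [7], and those for convex deconvolution of signed spikes assume separation [8]. A Poisson stream satisfies none of these hypotheses, because it contains arbitrarily crowded windows. Sharp density theorems are known for special kernels on the line, such as totally positive ones [9], and rest on zero counts that general kernels do not provide. The closest results in spirit are those of Wu and Verdú [10], [11], who identified the information dimension as the threshold for analog compression and for bounded noise sensitivity (see also [12]). There the encoder is designed or drawn at random. Here it is a prescribed filter, and the samples depend nonlinearly on the locations. The measure of the spectral support appears as an information dimension in [13], and we borrow the phrase "all or nothing" from sparse regression [14].

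The proof compares the true stream with a draw from the posterior distribution. We measure spans of infinitely many vectors by their von Neumann dimension [15], and adapt the tangency arguments of Terracini and of Chiantini and Ciliberto [16]. This shows that the two streams approach each other, but gives no speed. Linearization gives none either, since rare crowded regions make the inverse unbounded and their errors could spread through the tails of the kernel. The main step is to magnify the difference between the streams. If it were much larger than the noise, it would constrain the fine digits of the true locations, and those digits have too much entropy to be constrained.

Our contributions are the following:

- The jump of the noise exponent from one to zero at the rate of innovation, for admissible kernels (Theorem 1).
- The exact high-SNR growth of the information in the samples, for the same kernels (Theorem 2).
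- The optimal exponent of the error floor for piecewise analytic kernels of finite support on the line, when $\rho<1/2$ (Theorem 3).

## II. On Dimension and Entropy

This section contains two general tools. We write $\ell^2$ for the real square-summable sequences on $\mathbb Z^d$ and $e_n$ for the unit impulses. A *cell* is a set $n+[0,1)^d$. *Stationary* means invariant in law under integer shifts, and the *density* of a stationary collection is its mean size per cell.

We work in boxes $\Lambda=[0,N)^d$. The limit $N\to\infty$ is always taken first, and inequalities involving $\Lambda$ are meant for large $N$. A matrix $J$ with $m$ columns has $m$ singular values, and $n_\eta(J)$ counts those that are at least $\eta$. We write $\|\cdot\|_*$ for the nuclear norm and $[\zeta]_\epsilon$ for the cube of the grid of step $\epsilon$ that contains $\zeta$. Logarithms are natural. Constants $C$ do not depend on $N$, on the noise level or on a grid step.

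### A. Dimension per Sample

Consider a random family of vectors $u_i\in\ell^2$, each attached to a cell. Assume that its law is invariant when cells and vectors are shifted together, that it has finite density $\mu$, and that the sum of $\|u_i\|^2$ over a cell has finite mean. Let $V$ be its closed span, $P_V$ the orthogonal projection, and

$$\dim V=\mathrm E\|P_Ve_0\|^2 .$$

If $V\subseteq V'$ are jointly stationary and have equal dimension, then $V=V'$ almost surely, since $\mathrm E\|(P_{V'}-P_V)e_n\|^2=0$ for all $n$. We call the family *minimal* if, almost surely, no $u_i$ lies in the closed span of the others.

*Lemma 1:* (Finite sections) Let $J_\Lambda$ be the matrix of the vectors attached to $\Lambda$. Then

$$\lim_{\eta\to0}\ \liminf_{N\to\infty}\frac{\mathrm E\,n_\eta(J_\Lambda)}{|\Lambda|}\ge\dim V. \tag{1}$$

In particular $\dim V\le\mu$. If the family is minimal, then $\dim V=\mu$. Consequently, for a minimal family and any $\delta>0$, there is $\eta>0$ such that $J_\Lambda$ has on average at most $\delta|\Lambda|$ singular values below $\eta$.

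*Proof:* Let $J=J_\Lambda$ have $m$ columns, and put $F=JJ^T(JJ^T+\eta^2I)^{-1}$. Then

$$\langle e_n,Fe_n\rangle=1-\min_c\big(\|e_n-Jc\|^2+\eta^2\|c\|^2\big).$$

For $n$ at distance more than $R$ from the boundary of $\Lambda$, restrict $c$ to the cells within distance $R$ of $n$. The mean of the resulting lower bound does not depend on $n$, and it tends to $\dim V$ as $\eta\to0$ and then $R\to\infty$. Since $\operatorname{tr}F\le n_{\eta^2}(J)+m\eta^2$, we obtain (1).

Next, $F\preceq P_V$ and $F\preceq\eta^{-2}JJ^T$. Use the first bound for $n\in\Lambda$ and the second for $n\notin\Lambda$. The columns of $J$ have mean total energy $o(|\Lambda|)$ outside $\Lambda$, so

$$\mathrm E\operatorname{tr}F\le|\Lambda|\dim V+o(|\Lambda|).$$

Let $r_i$ be the distance from $u_i$ to the span of all other vectors. The Schur complement formula gives $[(J^TJ+\eta^2I)^{-1}]_{ii}\le(r_i^2+\eta^2)^{-1}$, so that $\operatorname{tr}F\ge\sum_i r_i^2/(r_i^2+\eta^2)$. If all $r_i>0$, letting $\eta\to0$ gives $\dim V\ge\mu$. ■

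### B. Entropy of Approximate Solutions

A random vector that nearly solves a smooth equation has little entropy in the directions controlled by the Jacobian. We need a version of this fact that is uniform in the number of unknowns.

*Lemma 2:* (Entropy bound) Suppose that side information $\mathcal S$ determines an integer $m$, a cube of side 2 in $\mathbb R^m$ containing the random vector $\zeta$, a number $W\ge m$ and a smooth map $G:\mathbb R^m\to\ell^2$. Assume that, for all $\zeta',\zeta''$ in the cube with $\|\zeta''-\zeta'\|_\infty\le\epsilon\le1$ and all $\xi\in\mathbb R^m$,

$$\begin{aligned}
\|G(\zeta'')-G(\zeta')-DG(\zeta')(\zeta''-\zeta')\|^2&\le W\epsilon^4,\\
\|DG(\zeta'')-DG(\zeta')\|_*&\le W\epsilon,\\
\|DG(\zeta')\xi\|^2&\le W\|\xi\|_\infty^2 .
\end{aligned}\tag{2}$$

Let $\mathrm EW\le w$ and $\mathrm E\|G(\zeta)\|^2\le w\kappa^2$, where $L=\log(1/\kappa)\ge2$. If $\kappa^{1/36}\le\eta<1$ and $J=DG(\zeta)$, then

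$$H([\zeta]_\kappa\mid\mathcal S)\le L\,\mathrm E\Big[m-\tfrac12n_\eta(J)-\tfrac12n_{\kappa^{1/36}}(J)\Big]+C_\eta w\sqrt L. \tag{3}$$

*Proof:* Fix $\epsilon\in[\sqrt\kappa,1]$. Given $\mathcal S$ and $[\zeta]_\epsilon$, choose a point $\hat\zeta$ common to both cubes and let $\hat J=DG(\hat\zeta)$. Draw $\zeta^*$ uniformly from $[\zeta]_{\epsilon^2}$ and put $\xi=(\zeta^*-\hat\zeta)/\epsilon$. With $h$ denoting differential entropy,

$$H([\zeta]_{\epsilon^2}\mid[\zeta]_\epsilon,\mathcal S)=h(\xi\mid[\zeta]_\epsilon,\mathcal S)+\mathrm Em\,\log(1/\epsilon).$$

By (2), the quadratic function $Q(\xi)=\|\xi\|^2+\epsilon^{-4}\|G(\hat\zeta)+\epsilon\hat J\xi\|^2$ has mean at most $13w$. Comparing the law of $\xi$ with the density proportional to $e^{-Q/2}$ gives

$$h(\xi\mid[\zeta]_\epsilon,\mathcal S)\le Cw-\tfrac12\mathrm E\log\det(I+\epsilon^{-2}\hat J^T\hat J).$$

The function $s\mapsto\log(1+s^2/\epsilon^2)$ is $1/\epsilon$-Lipschitz. By Mirsky's inequality [17], the singular values of $J$ and $\hat J$ differ in total by at most $\|J-\hat J\|_*\le W\epsilon$. We may therefore replace $\hat J$ by $J$. Writing $s_j$ for the singular values of $J$, we get

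$$H([\zeta]_{\epsilon^2}\mid[\zeta]_\epsilon,\mathcal S)\le Cw+\mathrm E\sum_{j=1}^m\min\Big\{\log\frac1\epsilon,\ \log^+\frac1{s_j}\Big\}.$$

Sum this over $\epsilon=\kappa^{2^{-k}}$, $k=1,\dots,\lceil\log_2L\rceil$. The coarsest step is at least $1/e$, so the entropy that remains at that step is at most $Cw$. For $l\ge0$,

$$\sum_{k\ge1}\min\{2^{-k}L,l\}\le\min\{L,3\sqrt{Ll}\}.$$

Thus each singular value contributes at most $L$. It contributes at most $L/2$ if $s_j\ge\kappa^{1/36}$, and at most $3\sqrt{L\log(1/\eta)}$ if $s_j\ge\eta$. This gives (3). ■

## III. Sampling Random Sparse Signals

### A. Signal Model

We normalize the sampling period to one and consider

$$x(t)=\sum_i a_i\,\delta(t-t_i),\qquad t\in\mathbb R^d.$$

The locations form a Poisson process of intensity $\rho>0$. The amplitudes are real, i.i.d. and independent of the locations, with a bounded density $p$ and finite variance. This is the stationary counterpart of the independent uniform locations used in [4]. The observations are

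$$\tilde y_n=y_n+\sigma v_n,\qquad y_n=\sum_i a_i\varphi(t_i-n),\qquad n\in\mathbb Z^d, \tag{4}$$

where the $v_n$ are i.i.d. standard Gaussian variables independent of $x$. The sum is understood as the mean-square limit of its centered partial sums. If $\varphi$ is integrable or $\mathrm Ea_i=0$, this is the ordinary sum up to a known constant.

### B. Admissible Kernels

Let $g(t)=(\varphi(t-n))_n$ be the samples of a unit Dirac at $t$. For $\theta=(t,a)$ put $\psi(\theta)=a\,g(t)$. The *$r$-jet* at $t$ is the list of derivatives $\partial^{\mathbf k}g(t)$ with $|\mathbf k|\le r$. Define

$$\hat a_\varphi(\omega)=\sum_{\ell\in\mathbb Z^d}|\hat\varphi(\omega+2\pi\ell)|^2,\qquad
\Omega=\{\omega\in[-\pi,\pi)^d:\hat a_\varphi(\omega)>0\},\qquad B=\frac{|\Omega|}{(2\pi)^d}.$$

The function $\hat a_\varphi$ is the one that appears in the Wiener filter of [4]. For a symmetric set $\Omega'$, let $\mathcal H(\Omega')\subseteq\ell^2$ consist of the sequences with spectrum in $\Omega'$. Its dimension is $|\Omega'|/(2\pi)^d$. By Wiener's theorem, every closed shift-invariant subspace of $\ell^2$ has this form.

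*Definition 1:* (Admissible kernel) A nonzero real kernel is *admissible* if:

- (A1) $|\hat\varphi(\omega)|\le Ce^{-b|\omega|}$ for some $b>0$.
- (A2) For almost every $t$, no $g(s)$ with $s\ne t$ is a nonzero multiple of $g(t)$.
- (A3) For every symmetric $\Omega'\subseteq\Omega$ of positive measure, the 2-jet at some point has linearly independent projections on $\mathcal H(\Omega')$.

The entries of $g(t)$ are the Fourier coefficients of

$$Z(t,\omega)=\sum_\ell\hat\varphi(\omega+2\pi\ell)\,e^{j(\omega+2\pi\ell)\cdot t}.$$

Hence (A1) makes $g$ a real-analytic map into $\mathcal H(\Omega)$ with bounded derivatives. Condition (A2) asks that a single Dirac be identifiable.

*The case $d=1$:* Here (A3) follows from (A1). Let $u$ be the projection of $g$ on $\mathcal H(\Omega')$. A sequence orthogonal to every $g(t)$ has no spectrum in $\Omega$, so the values of $u$ span a dense subspace of $\mathcal H(\Omega')$. If $u,u',u''$ were dependent everywhere, then $u$ would solve a scalar linear differential equation of order at most two on some interval. Its values there, and by analyticity everywhere, would lie in a plane. This is impossible.

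*Example—Gaussian kernel:* Here $B=1$. The ratio $\varphi(t-n)/\varphi(s-n)$ is constant in $n$ only if $s=t$, which gives (A2). Since $Z$ is analytic in $\omega$, a linear relation on $\Omega'$ holds at all frequencies. It would make a polynomial times a Gaussian vanish on a lattice, so it is trivial and (A3) holds.

*Example—Alias-free kernels:* Let $\hat\varphi$ be bounded and supported in $[-\pi,\pi]^d$, as for an ideal lowpass or multiband filter. Then $Z=\hat\varphi(\omega)e^{j\omega\cdot t}$. Conditions (A2) and (A3) hold because a nonconstant analytic function of $\omega$ cannot be constant on a set of positive measure.

### C. Main Results

*Theorem 1:* (All or nothing) Consider the model (4) with an admissible kernel.

1. Let $(d+1)\rho<B$, and draw $x'$ from the posterior distribution of $x$ given $\tilde y$. For every $\alpha<1$, the following event has probability tending to one as $\sigma\to0$: the Diracs of $x$ and $x'$ in $[0,1)^d$ can be paired one to one, with all location and amplitude errors at most $\sigma^\alpha$.
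2. Let $(d+1)\rho>B$ and $\alpha>0$. Let $A_\sigma\subseteq[0,1)^d$ be any set of volume at most $\sigma^\alpha$ that depends measurably on $\tilde y$. Then the probability that $A_\sigma$ contains a location of $x$ tends to zero as $\sigma\to0$.

By stationarity, both statements hold in every cell. The second applies in particular to small neighborhoods of any bounded number of estimated locations.

To describe the information in the samples, let $I(\rho,\sigma)=\lim_N I(x;\tilde y_\Lambda)/|\Lambda|$. The limit exists because the differential entropy of $\tilde y_\Lambda$ is subadditive.

*Theorem 2:* (Information per sample) For the model (4) with an admissible kernel,

$$\lim_{\sigma\to0}\frac{I(\rho,\sigma)}{\log(1/\sigma)}=\min\{(d+1)\rho,\,B\}.$$

### D. Three Estimates

First, let $c\in\ell^2$. By (A1) and Parseval's identity, each derivative of $t\mapsto\langle c,g(t)\rangle$ has $L^2$ norm at most a constant times $\|c\|$. Sobolev's inequality on each cell, followed by duality, gives for any finite set of points $s_i$ and real weights $b_i$

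$$\Big\|\sum_i b_i\,\partial^{\mathbf k}g(s_i)\Big\|^2\le C_{\mathbf k}\sum_{\text{cells}}\Big(\sum_{s_i\in\text{cell}}|b_i|\Big)^2. \tag{5}$$

In every use of Lemma 2, $G$ will be a constant plus one term per Dirac in $\Lambda$. The first two derivatives of the $i$th term will be averages of combinations of the vectors $\partial^{\mathbf k}g(s)$, $|\mathbf k|\le3$, with $s$ at bounded distance from $t_i$ and coefficients $O(1+|a_i|)$. The nuclear norm is at most the sum of the column norms. Together with (5), this verifies (2) with

$$W=C\sum_{\text{cells}}\Big(\sum_{t_i\in\text{cell}}\big(1+|\lfloor a_i\rfloor|\big)\Big)^2,\qquad \mathrm EW\le C|\Lambda|.$$

We list the Diracs in the order of the unit cubes that contain their parameters. The counts in these cubes will be part of $\mathcal S$.

Second, let $y^\Lambda$ be the sum $\sum_{t_i\in\Lambda}\psi(\theta_i)$ minus its mean. The variance formula for Poisson sums and $\varphi\in L^2$ give

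$$\mathrm E\|y^\Lambda-\mathbf 1_\Lambda y\|^2=\rho\,\mathrm Ea_i^2\Big(\int_{\Lambda}\sum_{n\notin\Lambda}+\int_{\Lambda^c}\sum_{n\in\Lambda}\Big)\varphi(t-n)^2\,dt=o(|\Lambda|). \tag{6}$$

Third, let $[x]_\kappa$ record how many of the Diracs located in $\Lambda$ have their parameters in each cube of the grid of step $\kappa$. These counts are independent Poisson variables. Their means are at most $\rho\|p\|_\infty\kappa^{d+1}$ and add up to $\rho|\Lambda|$. A Poisson variable of mean $\lambda$ has entropy at least $\lambda\log(1/\lambda)$, so

$$H([x]_\kappa)\ge\big((d+1)\rho\log(1/\kappa)-C\big)|\Lambda|. \tag{7}$$

Since the amplitudes have finite variance, we also have $H([x]_1)\le C|\Lambda|$.

## IV. The Tangent Space of a Stream

### A. Independence of the Jets

Mark each Dirac independently with probability $\lambda\in[0,1]$. Consider the family made of the 1-jets at the unmarked locations and the 2-jets at the marked ones. Its density is

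$$\mu_\lambda=(d+1)\rho+\lambda\rho\,d(d+1)/2 .$$

Let $V$ be its closed span. For $\lambda=0$ this is the tangent space to the noiseless samples. For an integer $R\ge0$, let $V_R$ be the closed span of the vectors belonging to Diracs outside $Q_R=[-R,R)^d$.

*Lemma 3:* (Independent jets) We have $\dim V=\min\{\mu_\lambda,B\}$. If $\mu_\lambda<B$, then almost surely:

- (a) for every $K$ and almost every $(s_1,\dots,s_K)$, the 2-jets at these points are linearly independent modulo $V$, and hence modulo each $V_R$;
- (b) the family is minimal;
- (c) $\bigcap_RV_R=\{0\}$.

*Proof:* We first prove (a)–(c) under the assumption $\dim V<B$.

By Kolmogorov's zero-one law, $V_\infty=\bigcap_RV_R$ is deterministic. By stationarity it is shift-invariant, so $V_\infty=\mathcal H(\Omega_0)$ for some $\Omega_0\subseteq\Omega$. The set $\Omega'=\Omega\setminus\Omega_0$ has positive measure because $\dim V_\infty<B$. Let $P'$ be the projection on $\mathcal H(\Omega')$.

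Choose a point as in (A3), and let $\mathbf s=(s_1,\dots,s_K)$ consist of widely separated integer translates of it. Shifts of a sequence tend weakly to zero, so the projections by $P'$ of the 2-jets at $\mathbf s$ are independent.

Let $D_R(\mathbf s)$ be the Gram determinant of these jets after projection on $V_R^\perp$. It has a positive limit as $R\to\infty$. Hence, for some $R$, it is positive with positive probability. Independently of that event, $Q_R$ is empty with positive probability, in which case $V=V_R$. So with positive probability the analytic function $D_0$ is not identically zero. This event is shift-invariant, and the cells are i.i.d., so it has probability one. A nonzero analytic function vanishes only on a null set, which proves (a).

By the Mecke formula [18], the mean number of Diracs whose 2-jet is dependent modulo the closed span of the other Diracs' vectors is

$$\rho\int\Pr\{\text{the 2-jet at }t\text{ is dependent modulo }V\}\,dt=0 .$$

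This proves (b), and Lemma 1 gives $\dim V=\mu_\lambda$.

The closed span of the other Diracs' vectors always contains $V_\infty$. The family therefore stays minimal after projection by $P'$. Its closed span is then $V\ominus V_\infty$, which must also have dimension $\mu_\lambda$. Hence $\dim V_\infty=0$, proving (c).

Finally, $\dim V\le\min\{\mu_\lambda,B\}$ always holds, and we have shown that $\dim V<B$ implies $\dim V=\mu_\lambda$. The lemma follows. ■

### B. The Tangent Space Determines the Locations

*Lemma 4:* (No other tangent points) Let $\lambda=0$ and $(d+1)\rho<B$. Almost surely, every point $s$ with $g(s)\ne0$ whose 1-jet lies in $V$ is a location of $x$.

*Proof:* We use the following form of Terracini's lemma. Let $F(\mathbf t,\mathbf z)$ be a smooth map of finitely many real variables into $\ell^2$. Then for almost every $\mathbf t$,

$$F(\mathbf t,\mathbf z)=0\quad\Longrightarrow\quad\operatorname{ran}\partial_{\mathbf t}F\subseteq\operatorname{ran}\partial_{\mathbf z}F. \tag{8}$$

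To see this, take a zero at which $DF$ has rank $r$, and choose $r$ linear functionals of $F$ with independent differentials. They define a local manifold containing all nearby zeros. Its tangent space is $\ker DF$ at each zero of rank $r$. If (8) fails at such a zero, then $\mathbf t$ is a critical value of the projection of the manifold on the $\mathbf t$ variables. Sard's theorem and a countable cover give the claim.

Fix $R$. Condition on the Diracs outside $Q_R$ and on the number $K$ inside. The inner locations $\mathbf t=(t_1,\dots,t_K)$ are then uniformly distributed. Let $u$ be the projection of $g$ on $V_R^\perp$. By Lemma 3(a), the 2-jets of $u$ at these locations are almost surely independent. Let $\mathcal T$ be the span of their 1-jets. For $s$ as in the statement, the 1-jet of $u$ at $s$ lies in $\mathcal T$.

Apply (8) with $\mathbf z=(s,c)$ to

$$F=u(s)-\sum_i\Big(c_{i0}\,u(t_i)+\sum_{k=1}^dc_{ik}\,\partial_ku(t_i)\Big).$$

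At the zero under consideration, the range of $\partial_{\mathbf z}F$ is $\mathcal T$. So $\sum_{k\ge1}c_{ik}\partial_1\partial_ku(t_i)\in\mathcal T$ for each $i$, and independence forces $c_{ik}=0$ for $k\ge1$.

Apply (8) again, now to $F=u(s)-\sum_ic_iu(t_i)$. Modulo the span of the $u(t_i)$, the range of $\partial_{\mathbf z}F$ has dimension at most $d$. That of $\partial_{\mathbf t}F$ has dimension $d$ times the number of nonzero $c_i$. So at most one $c_i$ is nonzero.

By Lemma 3(c), there is $R_0$ with $g(s)\notin V_{R_0}$. For every $R\ge R_0$ we have thus found $i_R$ and $c_R\ne0$ such that

$$g(s)-c_R\,g(t_{i_R})\in V_R\subseteq V_{R_0}.$$

The point $t_{i_R}$ must lie in $Q_{R_0}$. The vectors $g(t_i)$ with $t_i\in Q_{R_0}$ are independent modulo $V_{R_0}$, so $i_R$ and $c_R$ do not depend on $R$. Lemma 3(c) now gives $g(s)=c\,g(t_i)$, and (A2) gives $s=t_i$. ■

### C. Noiseless Samples

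*Lemma 5:* (Identifiability) If $(d+1)\rho<B$, then $x$ is almost surely a function of $y$.

*Proof:* Let $x,x'$ be conditionally independent copies given $y$. The pair is stationary, and we must show that $x=x'$. Let $V,V'$ be their tangent spaces.

Let $\zeta$ list the parameters of both streams in $\Lambda$, and put

$$\mathcal S=([x]_1,[x']_1),\qquad G(\zeta)=\sum_{t_i\in\Lambda}\psi(\theta_i)-\sum_{t_i'\in\Lambda}\psi(\theta_i').$$

By (6), $\mathrm E\|G(\zeta)\|^2=o(|\Lambda|)$, so Lemma 2 applies for every small $\kappa$. We have $\mathrm Em=2(d+1)\rho|\Lambda|$, and the columns of $DG$ form a section of a stationary family spanning $\overline{V+V'}$. Moreover $H([x]_\kappa)\le H(\mathcal S)+H([\zeta]_\kappa\mid\mathcal S)$. Combine (1), (3) and (7), and let $\kappa\to0$ and then $\eta\to0$:

$$(d+1)\rho\le2(d+1)\rho-\dim\overline{V+V'}.$$

Since $\dim V=(d+1)\rho$, it follows that $V'\subseteq V$. Almost surely $g$ is nonzero at every location of $x'$, so by Lemma 4 these are locations of $x$. By symmetry, the two streams have the same locations.

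Let $c=(a_i-a_i')_{t_i\in\Lambda}$. Given the locations, each list of amplitudes is i.i.d., so the conditional mean of $cc^T$ is at most $4\operatorname{Var}(a_i)I$. Let $J$ have columns $g(t_i)$, $t_i\in\Lambda$, and let $\Pi$ project on its right singular vectors with singular values below $\eta$. The family $(g(t_i))$ is minimal. By Lemma 1 and (6), for any $\delta>0$ and small enough $\eta$,

$$\mathrm E\|c\|^2\le\eta^{-2}\mathrm E\|Jc\|^2+\mathrm E\|\Pi c\|^2\le o(|\Lambda|)+4\operatorname{Var}(a_i)\,\delta|\Lambda|.$$

The left side is proportional to $|\Lambda|$, so it vanishes. ■

## V. Arbitrary Analytic Kernels and Noise

### A. Above the Rate of Innovation

*Proof of Theorem 1, part 1:* The pair $(x,x')$ is stationary, and $(x',\tilde y)$ has the same law as $(x,\tilde y)$. In particular, the noiseless samples $y'$ of $x'$ satisfy

$$\mathrm E(y_n-y_n')^2\le4\sigma^2. \tag{9}$$

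Below, $o(1)$ refers to $\sigma\to0$.

*Step 1: A coarse pairing.* Fix a dyadic step $\tau$, and consider the counts of $x$ in the cubes of step $\tau$ above one cell. By Lemma 5, they form a discrete function of $y$. The indicator of each of its values can be approximated in mean square by a bounded continuous function of finitely many samples. Evaluating that function at $\tilde y$ shows that the posterior probability of the value converges to its indicator. Hence $x$ and $x'$ have the same counts with probability $1-o(1)$.

This remains true if $\tau=\tau(\sigma)$ tends to zero slowly enough, and we may take $\tau\ge1/\log(1/\sigma)$. With probability $1-o(1)$, all the counts are then at most one. Call a cell *matched* if its counts agree and are at most one. In a matched cell, pair the Diracs that share a cube and write

$$\Delta_i=\theta_i'-\theta_i=(\Delta t_i,\Delta a_i),\qquad\|\Delta_i\|_\infty\le\tau .$$

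By the Cauchy-Schwarz inequality, the Diracs in unmatched cells have density $o(1)$.

*Step 2: The largest scale of error.* Let $\alpha_t$ be the supremum of those $\alpha\in[0,1]$ for which the pairs with $\|\Delta t_i\|_\infty>\sigma^\alpha$ have density $o(1)$. Define $\alpha_a$ likewise for the amplitudes. It suffices to prove $\alpha_t=\alpha_a=1$. Suppose instead that $\alpha_0=\min\{\alpha_t,\alpha_a\}<1$. There are two cases:

- *Location case*, $\alpha_t\le\alpha_a$. Put $\Xi=\mathbb R^{d+1}$ and $\alpha_1=1$.
- *Amplitude case*, $\alpha_a<\alpha_t$. Let $\Xi\subset\mathbb R^{d+1}$ be the amplitude axis and $\alpha_1=(\alpha_a+\alpha_t)/2$.

Let $q$ be the dimension of $\Xi$, and set

$$\beta=\frac{\alpha_1-\alpha_0}{300},\qquad\gamma=\min\{\tau,\sigma^{\alpha_0-\beta}\},\qquad\kappa=\sigma^{(\alpha_1-\alpha_0)/2},\qquad L=\log\frac1\kappa .$$

Since $\gamma\ge\sigma^{\alpha_0}/\log(1/\sigma)$, for small $\sigma$ we have

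$$\gamma=o(1),\qquad\sigma^{\alpha_1}\le\gamma\kappa,\qquad\kappa^{1/36}=o(\sigma^{2\beta}). \tag{10}$$

Call a pair *regular* if $\|\Delta_i\|_\infty\le\gamma$ and, in the amplitude case, also $\|\Delta t_i\|_\infty\le\sigma^{\alpha_1}$. Call all other Diracs of both streams *exceptional*. By the definition of the exponents, they have density $o(1)$.

Call a regular pair *active* if $a_*\le|a_i|\le1/a_*$ and its error exceeds $\sigma^{\alpha_0+\beta}$. Here the error is $\|\Delta t_i\|_\infty$ in the location case and $|\Delta a_i|$ in the amplitude case. Again by the definition of the exponents, we can fix $a_*>0$ and $\nu>0$ such that the active pairs have density at least $\nu$ along a sequence $\sigma\to0$. We restrict to that sequence.

*Step 3: The magnified equation.* For a regular pair, let $\xi_i$ be the projection of $\Delta_i/\gamma$ on $\Xi$. Let $\zeta$ list the vectors $(\theta_i,\xi_i)$ of the regular pairs in $\Lambda$. Its length satisfies

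$$\mathrm Em\le(d+1+q)\rho|\Lambda|. \tag{11}$$

Let $\mathcal S$ consist of $[x]_1$, $[x']_1$, the number of exceptional Diracs of each stream in each unit cube, and their cubes in the grids of steps $\sigma$ and $\kappa$. Each exceptional Dirac costs $O(L)$ in entropy, so

$$H(\mathcal S)\le C|\Lambda|+o(1)L|\Lambda|. \tag{12}$$

Define

$$\Psi(\theta,\xi)=\frac{\psi(\theta+\gamma\xi)-\psi(\theta)}{\gamma}=\int_0^1D\psi(\theta+r\gamma\xi)\,\xi\,dr,\qquad G(\zeta)=b+\sum_{\text{regular}}\Psi(\theta_i,\xi_i).$$

Here $\gamma b$ is the sum of $\psi$ over the exceptional Diracs of $x'$ in $\Lambda$, minus the same sum for $x$, with all parameters rounded to step $\sigma$. Thus $b$ is determined by $\mathcal S$. The integral formula shows that (2) holds uniformly in $\gamma$.

The vector $\gamma G(\zeta)$ equals $y'^\Lambda-y^\Lambda$ apart from the rounding and, in the amplitude case, the omitted displacements $\Delta t_i$. By (5), (6) and (9), its mean squared norm is at most $C\sigma^{2\alpha_1}|\Lambda|$. By (10), $\mathrm E\|G(\zeta)\|^2\le C\kappa^2|\Lambda|$, so Lemma 2 applies with $w=C|\Lambda|$.

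*Step 4: Active pairs raise the rank.* Fix $\lambda>0$ with $\mu_\lambda<B$, and mark the Diracs of $x$ independently of everything else. In the family of Lemma 3, multiply the derivatives of order one and two by $a_i$. The family remains minimal, and its law does not depend on $\sigma$. Let $J_0$ be its section in $\Lambda$ and put $\delta=\lambda\nu/4$. By Lemma 1, fix $\eta<1$ so that $J_0$ has on average at most $\delta|\Lambda|$ singular values below $2\eta$.

Let $J=DG(\zeta)$. For a regular pair, the $q$ columns $\partial_\xi\Psi$ are those of $D\psi(\theta_i+\gamma\xi_i)$ along $\Xi$. Each is within $C(1+|a_i|)\gamma$ of a column of $J_0$. For each marked active pair, we now extract one more vector from $J$.

In the amplitude case $\Psi=\xi\,g(t)$, and

$$\frac{a_i}{\xi_i}\,\frac{\partial\Psi}{\partial t_1}=a_i\,\partial_1g(t_i),$$

where $t_1$ denotes the first coordinate of $t$.

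In the location case, write $\xi_i=(\xi_t,\xi_a)$ and let $\mathbf r$ be the unit vector along $\Delta t_i$. Then

$$(\partial_t\Psi)\mathbf r=\xi_a\,\partial_{\mathbf r}g(t_i')+\frac{a_i}{\gamma}\big(\partial_{\mathbf r}g(t_i')-\partial_{\mathbf r}g(t_i)\big),\qquad(\partial_{\xi_t}\Psi)\mathbf r=a_i'\,\partial_{\mathbf r}g(t_i').$$

Since $|a_i'|\ge a_*/2$ for small $\sigma$, we may form

$$\frac{\gamma}{|\Delta t_i|}\Big((\partial_t\Psi)\mathbf r-\frac{\xi_a}{a_i'}(\partial_{\xi_t}\Psi)\mathbf r\Big)=a_i\,\partial_{\mathbf r}^2g(t_i)+O(\gamma).$$

In both cases the coefficients of the combination are $O(\sigma^{-2\beta})$.

Collect the columns $\partial_\xi\Psi$ and these extra vectors in a matrix $JA$. The matrix $A$ is block diagonal, so $\|A\|\le C\sigma^{-2\beta}$. Their leading terms form a matrix $J_0A_0$. The columns of $A_0$ have disjoint supports. They have norm at least one, because the coefficients of $\partial_{\mathbf r}^2$ have squared norm $\sum_kr_k^4+4\sum_{k<l}r_k^2r_l^2\ge1$. By the min-max principle, $J_0A_0$ has no more singular values below $2\eta$ than $J_0$ has.

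The mean squared Frobenius norm of $JA-J_0A_0$ is at most $C\gamma^2|\Lambda|$. This difference therefore has, on average, $o(1)|\Lambda|$ singular values above $\eta$. The mean number of columns of $JA$ is at least $(q\rho+\lambda\nu-o(1))|\Lambda|$, so Weyl's inequality [17] gives

$$\mathrm E\,n_\eta(JA)\ge(q\rho+\lambda\nu-\delta-o(1))|\Lambda|.$$

By (10), $\eta/\|A\|\ge\kappa^{1/36}$ for small $\sigma$. Hence

$$\mathrm E\,n_{\kappa^{1/36}}(J)\ge(q\rho+\lambda\nu-\delta-o(1))|\Lambda|. \tag{13}$$

The same argument with only the columns $\partial_\xi\Psi$ has $\|A\|\le1$, and gives

$$\mathrm E\,n_\eta(J)\ge(q\rho-\delta-o(1))|\Lambda|. \tag{14}$$

*Step 5: The contradiction.* The counts $[x]_\kappa$ are determined by $\mathcal S$ and $[\zeta]_\kappa$. Insert (11), (13) and (14) in (3), add (12), and compare with (7). After division by $L|\Lambda|$,

$$(d+1)\rho\le(d+1+q)\rho-q\rho-\frac{\lambda\nu}{2}+\delta+o(1)=(d+1)\rho-\frac{\lambda\nu}{4}+o(1).$$

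This is impossible, so $\alpha_t=\alpha_a=1$. ■

The argument uses no bound on how fast the exceptional Diracs become rare. Their entire effect, however far it reaches, is paid for in (12).

### B. The Information in the Samples

*Proof of Theorem 2:* The sequence $y$ has the bounded power spectrum $\rho\,\mathrm Ea_i^2\,\hat a_\varphi$. Gaussian inputs maximize the information for a given covariance. Szegő's limit formula for Toeplitz determinants then gives, for $\sigma\le1$,

$$I(\rho,\sigma)\le\frac1{2(2\pi)^d}\int_\Omega\log\Big(1+\frac{\rho\,\mathrm Ea_i^2\,\hat a_\varphi(\omega)}{\sigma^2}\Big)d\omega\le B\log\frac1\sigma+C.$$

For the other upper bound, rounding the Diracs to step $\sigma$ gives a prediction of $y_\Lambda$ from $[x]_\sigma$. By (5) and (6), its mean squared error is at most $C\sigma^2|\Lambda|$. The Gaussian entropy bound then gives $I(x;\tilde y_\Lambda\mid[x]_\sigma)\le C|\Lambda|$. Given $[x]_1$, each Dirac has at most $(2+1/\sigma)^{d+1}$ possible cubes of step $\sigma$. Thus

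$$I(x;\tilde y_\Lambda)\le H([x]_\sigma)+C|\Lambda|\le\Big((d+1)\rho\log\frac1\sigma+C\Big)|\Lambda|.$$

For the lower bound, let $\zeta$ list the parameters of $x$ in $\Lambda$. Apply Lemma 2 with

$$\kappa=\sigma,\qquad\mathcal S=([x]_1,\tilde y_\Lambda),\qquad G(\zeta)=y^\Lambda-\mathbf 1_\Lambda\tilde y .$$

The required bound on $G$ follows from (6). Let $V$ be the tangent space of $x$. By (1) and (3), for every $\delta>0$ and small $\sigma$,

$$H([x]_\sigma\mid\tilde y_\Lambda)\le\big((d+1)\rho-\dim V+\delta\big)|\Lambda|\log\frac1\sigma .$$

Subtract this from (7), and use $\dim V=\min\{(d+1)\rho,B\}$ from Lemma 3. ■

### C. Below the Rate of Innovation

*Proof of Theorem 1, part 2:* Split $x=x_1+x_2$ by independent thinning, with intensities $\rho_1$ and $\rho_2>0$ such that $(d+1)\rho_1>B$. The two streams are independent. The chain rule and Theorem 2 give

$$\lim_{N\to\infty}\frac{I(x_2;\tilde y_\Lambda)}{|\Lambda|}=I(\rho,\sigma)-I(\rho_1,\sigma)=o\Big(\log\frac1\sigma\Big).$$

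Let $x_2^n$ be the part of $x_2$ in cell $n$. These parts are independent, so $\sum_{n\in\Lambda}I(x_2^n;\tilde y_\Lambda)\le I(x_2;\tilde y_\Lambda)$. For fixed $R$, all but $o(|\Lambda|)$ of the terms are at least $I(x_2^0;\tilde y_{Q_R})$. Letting $R\to\infty$, we obtain

$$I(x_2^0;\tilde y)=o\big(\log(1/\sigma)\big).$$

Let $P_\sigma$ be the probability that $A_\sigma$ contains a location of $x$. It contains a location of $x_2$ with probability at least $P_\sigma\rho_2/\rho$. If $x_2^0$ and $\tilde y$ were independent, this event would have probability at most $\rho\sigma^\alpha$. The data-processing inequality for relative entropy gives, for small $\sigma$,

$$I(x_2^0;\tilde y)\ge P_\sigma\,\frac{\rho_2}{\rho}\,\log\frac1{\rho\sigma^\alpha}-\log2 .$$

Hence $P_\sigma\to0$. ■

## VI. Kernels With Finite Support

Condition (A1) excludes B-Splines, and the exclusion is necessary. Let $d=1$, and consider bounded kernels that are supported in $[0,M]$, with $M$ an integer, and analytic between consecutive integers. Let $P_e(\varphi)$ be the least probability of failing to recover the Diracs in $[0,1)$ exactly from the *noiseless* samples.

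*Theorem 3:* (The floor of a finite kernel) Let $\rho<1/2$, and let $\vartheta>0$ solve $\rho(e^{2\vartheta}-1)=\vartheta$. Every kernel in this class has $P_e(\varphi)>0$. Uniformly over the class,

$$P_e(\varphi)\ge e^{-(\vartheta+o(1))M}\qquad\text{as }M\to\infty .$$

The B-Spline of degree $M-1\ge1$ satisfies $P_e(\varphi)\le2(M+1)e^{-\vartheta M}$.

*Proof:* Let $x,x'$ be conditionally independent copies given $y$, and let $P_*$ be the probability that they differ in $[0,1)$. Using $x'$ as the estimate gives $P_e\le P_*$. Any estimate misses one of two different streams, so $P_*\le2P_e$.

Suppose that an interval of $k$ cells contains $K$ Diracs of $x$, with $2K\ge k+M$. They affect at most $k+M-1$ samples. Condition on the other Diracs and on the counts per cell. The samples are then an analytic function of $2K$ parameters that have a joint density. Off a null set, this function has constant rank less than $2K$. By the rank theorem and Fubini's theorem, the conditional law of the parameters given the samples has no atoms. So $x$ and $x'$ almost surely differ in the interval, and

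$$kP_*\ge\Pr\{2K\ge k+M\},\qquad K\sim\text{Poisson}(\rho k).$$

This is positive. Take $k=\lceil M/(2\rho e^{2\vartheta}-1)\rceil$, where the denominator is positive by convexity. Then $(k+M)/2k\to\rho e^{2\vartheta}$. The Poisson large deviation rate at this mean is $\vartheta(2\rho e^{2\vartheta}-1)$ per cell, which gives the lower bound.

Now let $\varphi$ be the B-Spline. Almost surely, the uncentered sample at $n$ vanishes exactly when $(n,n+M)$ contains no Dirac. The two streams share these gaps, so $x-x'$ splits into finite combinations with zero samples. If they differ in $[0,1)$, then a location in that cell belongs to a minimal dependent set $g(s_1),\dots,g(s_m)$. Here $s_1<\dots<s_m$ are locations of $x$ or $x'$.

By the Schoenberg-Whitney theorem [19], these vectors are independent if there are integers $n_1<\dots<n_m$ with $n_i<s_i<n_i+M$. Choosing each $n_i$ as small as possible succeeds unless

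$$l-i+1>\lfloor s_l\rfloor-\lfloor s_i\rfloor+M\quad\text{for some }i\le l .$$

In that event $g(s_i),\dots,g(s_l)$ outnumber the samples they affect, so minimality gives $i=1$ and $l=m$. Thus some interval of $k$ cells containing $[0,1)$ holds at least $k+M$ Diracs of the two streams together. One of the streams has $2K-k\ge M$ there.

Let $X_n$ be twice the number of Diracs of a given stream in cell $n$, minus one. Then $\mathrm Ee^{\vartheta X_n}=1$. Let $U_+$ and $U_-$ be the suprema of the partial sums of $X_0,X_1,\dots$ and of $X_{-1},X_{-2},\dots$, the empty sum included. They are independent, and the martingale maximal inequality gives $\Pr\{U_\pm\ge u\}\le e^{-\vartheta u}$. Therefore

$$P_*\le2\Pr\{U_++U_-\ge M\}\le2\sum_{u=0}^Me^{-\vartheta u}e^{-\vartheta(M-u)}=2(M+1)e^{-\vartheta M}.\qquad■$$

## VII. Conclusion

For Poisson streams and admissible analytic kernels, aliasing does not by itself create an error floor. When the occupied band exceeds the rate of innovation, almost all Diracs are estimated with an error of order $\sigma^{1-o(1)}$. When it falls short, a typical Dirac cannot be located to within any power of $\sigma$. Piecewise analytic kernels of finite support on the line do have a floor, and for $\rho<1/2$ B-Splines attain its optimal exponent.

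Several questions remain open. Theorem 1 does not cover the critical density, and it determines exponents without showing that the Cramér-Rao bound is attained. Its second part does not exclude convergence slower than every power of $\sigma$. Finally, it is not known whether an efficient algorithm reaches the threshold for every admissible kernel.
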